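# Reusable Mechanisms for Partial Information Elicitation: Three Outcomes Are as Hard as Any Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer pays for information and checks it against an observed outcome, while the seller keeps one of $n$ possible secrets to itself. Zohar and Rosenschein proved that it is NP-hard to approximate, within any constant, the highest probability with which a reusable payment scheme elicits the truth. Their instances use unboundedly many outcomes.

We show that three outcomes capture the whole problem. Every instance can be converted in polynomial time into a three-outcome instance, with more possible answers, in which exactly the same sets of secrets can be served. With two outcomes the problem is weighted independent set.

We then suppose that some scheme fails with probability at most $\eta\le 1/2$. With two outcomes, failure probability $2\eta$ is achievable in polynomial time. With three, it is NP-hard to distinguish success probability at least $1-n^{-\gamma}$ from success probability below $n^{\gamma+\varepsilon-1}$, for all rational $\gamma,\varepsilon>0$ with $\gamma+\varepsilon<1$. We achieve success probability $\min\{1/8,\ c\log n/(\eta n)\}$ in polynomial time for every constant $c$. Under the Exponential Time Hypothesis, and for efficiently computable $\eta=\eta(n)$, no polynomial-time algorithm achieves $\omega(\log n/(\eta n))$, even with three outcomes.

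## Introduction

Two is company, the proverb says, and three is a crowd. Purchased predictions are often checked against very simple events: a shipment arrives or does not, and a match is won, drawn or lost. One might hope that such simple checks make it easy to decide how to pay the predictor.

One might also hope that the difficulty is confined to situations where no good payment scheme exists. If some scheme almost always works, perhaps we can at least find one that usually works. This second hope is justified when the event has two outcomes. We show that both hopes fail when it has three.

### Our Setting

We use the model of (Zohar & Rosenschein 2006; 2008). A seller reports an answer and is paid according to that report and a later outcome. Its beliefs also depend on a secret that it never discloses. A reusable scheme serves a secret if the seller who holds it prefers to report every answer truthfully. The scheme's *confidence* is the probability of the secrets it serves.

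The main theorem of (Zohar & Rosenschein 2006) says that deciding whether a given confidence is achievable is NP-complete, and that no constant approximation is possible unless P = NP. The reduction is from Independent Set. Combined with (Zuckerman 2007), it gives a hardness factor of $n^{1-\varepsilon}$ for $n$ secrets, which is the strongest published bound that we know of.

That reduction spends two outcomes on every edge of a graph. It also cannot show hardness for instances of nearly perfect confidence, since on its instances a vertex cover algorithm approximates the failure probability within a factor of two.

### Contribution of the Paper

We strengthen the theorem in three ways.

1. **Three outcomes are universal.** Every problem has an equivalent three-outcome problem, with the same secrets and the same servable sets of secrets (Proposition 2). Two outcomes give exactly the independent sets of a graph (Proposition 1).

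2. **A nearly perfect scheme does not help.** With three outcomes, it is NP-hard to find a scheme of confidence $n^{\gamma+\varepsilon-1}$ even when one of confidence $1-n^{-\gamma}$ exists. In particular, both confidence and failure probability are NP-hard to approximate within $n^{1-\varepsilon}$ (Proposition 3).

3. **The tradeoff between time, promise and confidence is tight.** If confidence $1-\eta\ge 1/2$ is possible, we reach $\min\{1/8,\ \ell/(\eta n)\}$ in time $2^{O(\ell)}$ times a polynomial (Proposition 4). For well-behaved functions $\eta(n)$ and $\ell(n)$, the term $\ell/(\eta n)$ is optimal already with three outcomes. This assumes the Exponential Time Hypothesis (ETH) in polynomial time, and randomized ETH beyond it (Proposition 3). For polynomial time we also identify an assumption that is both necessary and sufficient for the ratio $n/\log n$ to be optimal (Proposition 5).

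In our hard instances the number of answers grows with $n$, and probabilities have polynomially many bits. The first feature is unavoidable, because the geometric algorithm of (Zohar & Rosenschein 2006) is polynomial when the numbers of answers and outcomes are both fixed.

We first describe the model. We then treat two outcomes and three outcomes, prove the lower bounds, and give the matching algorithm. We close with related work and open questions.

## The Model

A *problem* consists of finite sets of outcomes $\Omega$, answers $X$ and secrets $S=\{1,\dots,n\}$, with rational probabilities $p_{\omega,x,s}$ written in binary. Secret $s$ has probability $p_s>0$. We write $\vec p_{x,s}=(p_{\omega,x,s})_{\omega\in\Omega}$. Logarithms are to base two.

### Proper Payment Schemes

A scheme gives each answer $x$ a payment vector $\vec u_x\in\mathbb R^\Omega$. It is *proper for $s$* if

$$\vec p_{x,s}\cdot(\vec u_x-\vec u_{x'})>0\qquad\text{for all }x\ne x'. \tag{1}$$

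As Zohar and Rosenschein observe, participation and investment constraints can then be met by scaling and shifting the payments.

**Definition 1.** *A set $W\subseteq S$ is* feasible *if one scheme is proper for all its members. The optimal confidence $\theta^*$ is the largest probability of a feasible set.*

Linear programming decides whether a given set is feasible, and finds a scheme if it is.

### The Geometric Interpretation

With three outcomes, a normalized probability vector is a point of a triangle, and a payment vector is an affine function on its plane. A *configuration* is a family of rational points $q_{x,s}\in\mathbb R^2$. We say that $s$ *places* $x$ at $q_{x,s}$. A set $W$ is feasible in the configuration if there are affine functions $u_x$ with

$$u_x(q_{x,s})>u_{x'}(q_{x,s})\qquad\text{for all }s\in W,\ x\ne x'.$$

A configuration and a prior $(p_s)$ define a three-outcome problem with the same feasible sets. Map the points into the probability triangle by an invertible affine map, and let $\vec p_{x,s}$ be $p_s/|X|$ times the image of $q_{x,s}$. Two outcomes correspond in the same way to points on a line.

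**Lemma 1.** *Split the answers into two parts. Suppose that an affine function $g$ is negative at all points that $W$ places for the first part, and positive at all those it places for the second. Then $W$ is feasible if and only if it is feasible for each part separately.*

**Proof:** Necessity is clear. For sufficiency, take a solution for each part, and add a large multiple of $g$ to all functions of the second part. □

We can therefore put several configurations side by side. A set is feasible in the result exactly when it is feasible in each of them.

## Mechanisms with Two Outcomes

**Proposition 1.** *With two outcomes, after discarding the secrets that are infeasible on their own, the feasible sets are the independent sets of a graph computable in polynomial time. Conversely, every graph arises from a two-outcome problem constructible in polynomial time.*

**Proof:** Let $I_x$ be the interval spanned by the points $q_{x,s}$ with $s\in W$. If $W$ is feasible, then $u_x-u_{x'}$ is positive on $I_x$ and negative on $I_{x'}$, so the intervals are disjoint. By Lemma 1, disjointness is also sufficient.

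Join two secrets if they form an infeasible pair. Let $W$ be independent, and fix $x\ne x'$. All secrets of $W$ order these two answers in the same way, say with $x$ first. Feasibility of pairs then gives $q_{x,s}<q_{x',s'}$ for all $s,s'\in W$. Hence $I_x$ and $I_{x'}$ are disjoint, and $W$ is feasible.

For the converse we use the edge gadget of (Zohar & Rosenschein 2006), laid out on a line. An edge $\{s,s'\}$ gets two answers. They are placed at $0,1$ by $s$, at $2,3$ by $s'$, and at $0,3$ by all other secrets. Their intervals meet exactly when $s,s'\in W$. Put these gadgets side by side. □

With two outcomes we can thus approximate $1-\theta^*$ within a factor of two (Bar-Yehuda & Even 1981). We can also approximate $\theta^*$ within $O(n(\log\log n/\log n)^2)$ (Halldórsson 2000).

## Mechanisms with Three Outcomes

Suppose that each secret $s$ owns a finite set $A_s\subseteq\mathbb Z^d$. Call $W$ *consistent* if some $y\in\mathbb R^d$ satisfies $a\cdot y>0$ for all $s\in W$ and $a\in A_s$.

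**Proposition 2.** *Given the sets $A_s$, one can construct in polynomial time a configuration whose feasible sets are exactly the consistent sets. In particular, every problem can be converted in polynomial time into a three-outcome problem with the same secrets, prior and feasible sets.*

The second assertion follows from the first by clearing denominators in (1).

The idea is to force the maximum of the payment functions to be a surface creased along a grid. The change of slope across a crease stores a variable, and creases can cross without interfering. We cut two kinds of holes in the surface. A *roof* copies a variable from a horizontal crease to a vertical one. A *lever* tests a linear inequality, whose coefficients are the distances of vertical creases from a pivot.

We shall use the standard polynomial bounds on the bit lengths of solutions and optimal values of rational linear programs (Schrijver 1986).

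### A Normal Form

Introduce variables $z_1,\dots,z_G$. They consist of the coordinates of two vectors $y^+,y^-\in\mathbb R^d$, a slack $w_{s,a}$ for each $s$ and $a\in A_s$, one more slack $w_0$, and finally a scale $z_G$. Consider the linear forms

$$c_{s,a}(z)=a\cdot(y^+-y^-)-z_G-w_{s,a},\qquad c_0(z)=Kz_G-\sum_{j<G}z_j .$$

Given $W$, the *active* forms are $c_0$ and the $c_{s,a}$ with $s\in W$. For a large enough integer $K$, of polynomial length and independent of $W$, the following hold.

- **(N1)** If $W$ is consistent, all active forms vanish at some $z$ with $z_G=1$ and $0<z_j\le K$ for every $j$.
- **(N2)** If $W$ is inconsistent, the only $z\ge0$ at which all active forms are nonnegative is $z=0$.

For (N1), take a solution $y$ of polynomial length with $a\cdot y\ge2$ for all the relevant $a$. Write it as a difference of positive vectors of polynomial length. Set $w_{s,a}=a\cdot y-1$ for $s\in W$ and $w_{s,a}=1$ otherwise, and use $w_0$ to make $c_0$ vanish. For (N2), $z_G>0$ would make $y^+-y^-$ a witness of consistency. So $z_G=0$, and then $c_0(z)\ge0$ forces $z=0$.

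Renumber all the forms as $c_e(z)=\sum_j c_{ej}z_j$ for $e=1,2,\dots$, and put

$$M=1+2\max_{e,j}|c_{ej}|,\qquad Q=3(G+1)M,\qquad H=6MG^2K+1.$$

### The Grid

Use coordinates $(\xi,\zeta)$. For $1\le j\le G+1$, *band* $j$ is the region $|\zeta-\zeta_j|\le H$, where $\zeta_j=3Hj$. A *strip* is a vertical region of width two.

Form $e$ has a pivot $o_e=4Qe$ and a *block* of $2G$ strips. For each $j\le G$, the block contains two strips *attached* to band $j$, centered at

$$o_e-3jM\qquad\text{and}\qquad o_e+3(jM+c_{ej}).$$

We also put a *link* strip at $o_e+2Q$, attached to both band $G$ and band $G+1$. The choice of $M$ and $Q$ ensures that all centers are at least three apart. The two strips listed above lie on opposite sides of the pivot, within distance $Q$ of it.

The boundary lines of the bands and strips cut a large rectangle into cells. Rows alternate between *gap rows* and bands, and columns alternate between *gap columns* and strips. Both sequences begin and end with a gap. We remove the following cells.

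- **Roofs.** Each cell where a strip crosses a band to which it is attached.
- **Levers.** For each $e$, the run of cells in band $G+1$ from the first strip of block $e$ to its last strip, inclusive.

Every remaining cell is an answer. We give each answer some *marks*, which are points where its payment must be highest.

1. Every answer has its four corners as marks.
2. Let a roof have center $(\xi_0,\zeta_0)$ and left, right, bottom and top neighbors $L,R,B,T$. The point $P^-=(\xi_0,\zeta_0-H+1)$ is a mark of $L,R,B$. The point $P^+=(\xi_0,\zeta_0+H-1)$ is a mark of $L,R,T$.
3. Let lever $e$ have left and right neighbors $L,R$. The point $(o_e,\zeta_{G+1})$ is a mark of $L$, and $(o_e,\zeta_{G+1}+1)$ is a mark of $R$.

The two marks of the lever for $c_{s,a}$ are *optional* and are owned by $s$. All other marks are *mandatory*. Each answer has at most eight mandatory marks. It has at most one optional mark, because link strips separate the levers.

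Given $W$, a mark is *active* if it is mandatory or its owner is in $W$. A *weak solution* is a family of affine functions with $u_x(P)\ge u_{x'}(P)$ for every active mark $P$ of $x$ and every $x'$.

**Lemma 2.** *If $W$ is consistent, there is a weak solution whose functions are pairwise distinct. If $W$ is inconsistent, all the functions in any weak solution are equal.*

**Proof:** We take the two cases in turn.

1. **$W$ is consistent.**

   Take $z$ from (N1) and set $z_{G+1}=1$. Give weight $z_j$ to both boundary lines of band $j$, and to both boundary lines of each strip attached to it. Let $f(P)$ be half the weighted sum of the distances from $P$ to all these lines. Let $u_x$ be the affine function that equals $f$ on cell $x$. These functions are distinct because all weights are positive.

   Call $f(P)-u_x(P)$ the *cost* of $x$ at $P$. It is the weighted sum of the distances from $P$ to those lines that separate $P$ from the interior of $x$. We must check that each answer has minimum cost at its active marks.

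   At a corner the cost is zero. At the mark $P^-$ of a roof in band $j$, each of $L,R,B$ has cost $z_j$. Every answer is separated from $P^-$ by the line through some side of the roof, so no cost is smaller. The same argument applies to $P^+$.

   At either mark of an active lever $e$, the costs of $L$ and $R$ are
   $$6\sum_{j\le G} jMz_j\qquad\text{and}\qquad 6\sum_{j\le G}(jM+c_{ej})z_j .$$
   They are equal because $c_e(z)=0$, and they are at most $H-1$. Other answers in the same row lie beyond $L$ or $R$ and cost more. Answers in other rows cost at least $H-1$.

2. **$W$ is inconsistent.**

   Take a weak solution. Since corners are marks, $u_x$ is maximal throughout cell $x$. Two answers agree at every common mark, so cells that share a side agree on the line through it. Write $(\alpha_x,\beta_x)$ for the gradient of $u_x$. By convexity of the maximum, $\alpha$ is nondecreasing along rows and $\beta$ is nondecreasing along columns.

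   Consider a roof, and move the origin to its center. The function $u_R-u_L$ vanishes at $P^-$ and $P^+$, so it equals $2\lambda\xi$ for some $\lambda\ge0$. Put $v=u_L+\lambda(\xi+1)$. Then
   $$u_L=v-\lambda(\xi+1),\qquad u_R=v+\lambda(\xi-1).$$
   The function $u_B-v$ vanishes at the two lower corners of the roof and equals $-\lambda$ at $P^-$. This determines $u_B$, and $u_T$ is determined likewise:
   $$u_B=v-\lambda(\zeta+H),\qquad u_T=v+\lambda(\zeta-H).$$
   Fill the roof with the function $v$. It agrees with each neighbor along their common side. Crossing any of the four sides rightwards or upwards raises the corresponding slope by $\lambda$.

   Once all roofs are filled, only the levers are missing. Horizontally adjacent cells have the same $\beta$, so each gap row has a single value of $\beta$. Define $2z_j$ as its increase across band $j$, for $1\le j\le G+1$. Every roof in band $j$ then has $\lambda=z_j$, and in particular $z_j\ge0$.

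   Similarly, each column has a single value of $\alpha$ below band $G+1$. This value rises by $z_j$ at each side of a strip attached to a band $j\le G$. The gap columns beside a link strip have no missing cells, so comparing the link's two roofs gives $z_{G+1}=z_G$.

   Now consider an active lever $e$. On the vertical line $\xi=o_e$, the function $u_L-u_R$ is nonnegative at the lower mark and nonpositive at the upper mark. It is therefore nonnegative at the point $P$ where this line meets the bottom of band $G+1$.

   Along the bottom of that band, $L$ and $R$ agree with the cells beneath them. A strip with center $\xi_i$ attached to band $j$ thus contributes $2z_j(\xi-\xi_i)$ to $u_R-u_L$. Summing over the block gives
   $$0\le (u_L-u_R)(P)=6\sum_{j\le G}\big((jM+c_{ej})-jM\big)z_j=6c_e(z).$$

   By (N2), all the $z_j$ vanish. The top and bottom rows then have the same $\beta$, and the first and last columns have the same $\alpha$. By monotonicity, all the functions have the same gradient. Each is maximal somewhere, so they are all equal. □

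### From Marks to Secrets

We still need strict inequalities, and each secret may supply only one point per answer.

**Proof:** [of Proposition 2] There are three steps.

1. **Making the inequalities strict.**

   Let $m_x$ be the center of cell $x$. Move each mark $P$ of $x$ to $(1-\epsilon)P+\epsilon m_x$, where $0<\epsilon\le1/2$. A *strict solution* makes $u_x$ the unique maximum at each moved active mark of $x$.

   Suppose that $W$ is consistent, and take the solution from Lemma 2. For $x'\ne x$, the function $u_x-u_{x'}$ is nonzero and is nonnegative on cell $x$. It is therefore positive at $m_x$, and at every moved active mark of $x$. So the solution is strict.

   Suppose that $W$ is inconsistent. For each pair $x_0\ne x_1$, consider the linear program that minimizes $\tau\ge0$ subject to
   $$(u_{x_0}-u_{x_1})(m_{x_0})=1,\qquad (u_x-u_{x'})(P)\ge-\tau,$$
   where the inequalities range over all $x,x'$ and all unmoved active marks $P$ of $x$. By Lemma 2 its optimum is positive. It is therefore at least a computable number $\tau_0>0$ of polynomial length, independent of $W,x_0,x_1$. Take $\epsilon=\min\{1/2,\tau_0/4\}$.

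   If a strict solution existed, $\max_{x,x'}(u_x-u_{x'})(m_x)$ would be positive, since $m_x$ is the average of the moved corners. Scale this maximum to one. Then $(u_x-u_{x'})(P)\ge-2\epsilon$ at every unmoved active mark of $x$, which contradicts the choice of $\tau_0$.

   Thus a strict solution exists exactly when $W$ is consistent. From now on, marks are the moved marks.

2. **Excluding inconsistent sets of size at least 16.**

   Number the mandatory marks of each answer $0,\dots,7$, with repetitions if needed. Make one copy of the grid for each partition of $S$ into 16 nonempty intervals. There are at most $n^{15}$ copies. In such a copy, a secret in the $i$-th interval places $x$ at its optional mark if it owns that mark. Otherwise it places $x$ at mandatory mark number $i\bmod 8$.

   The secrets of $W$ use only active marks, so a consistent $W$ is feasible in every copy. If $|W|\ge16$, some partition has a member of $W$ in every interval. In that copy each mandatory mark is assigned to at least two members of $W$, and at most one of them is diverted to the optional mark. All active marks are therefore used, and feasibility implies consistency.

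3. **Excluding smaller inconsistent sets.**

   List the inconsistent sets $U$ with $1\le|U|\le15$ by linear programming. For each, we add a configuration in which $W$ is infeasible exactly when $U\subseteq W$.

   If $U=\{s\}$, use two answers. The first is always placed at $(0,0)$. The second is placed there by $s$, and at $(1,0)$ by all other secrets.

   If $|U|\ge2$, fix a strictly convex rational polygon $b_1,\dots,b_{15}$ with the origin in its interior. Put $a_i=(1-\delta)b_{i+1}$, with indices modulo 15. For a small fixed $\delta>0$, the line through $a_i$ and $b_i$ has all the other points, except $b_{i+1}$, strictly on the origin's side. Create 15 answers, and give each an owner in $U$ so that every member of $U$ owns at least one. Answer $i$ is placed at $b_i$ by its owner and at $a_i$ by all other secrets.

   If $U\subseteq W$, all 30 points occur. A solution would make $u_i-u_{i+1}$ positive at $a_i$ and negative at $b_{i+1}$, and hence positive at the origin. Summing over $i$ gives a contradiction.

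   If $U\not\subseteq W$, some $b_{i+1}$ is absent. A slight shift of the line through $a_i,b_i$ then separates answer $i$ from all the others. Removing that answer removes $b_i$, so we can separate answer $i-1$ next, and so on. Lemma 1 shows that $W$ is feasible.

Put all these configurations side by side, using a single answer if there are none. Every consistent set is feasible in all of them, and every inconsistent set is infeasible in at least one. □

## Complexity of Three-Outcome Mechanism Design

ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ (Impagliazzo & Paturi 2001). Randomized ETH asserts the same for bounded-error algorithms. For polynomial time we need only the following hypothesis about limited nondeterminism.

**Hypothesis LN.** *There is no constant $c$ such that, for every fixed $t$, satisfiability of Boolean circuits of size $m$ with at most $t\log m$ inputs can be decided in time $O(m^c)$. The algorithm and the hidden constant may depend on $t$.*

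This is a version of the conjecture FPT $\ne$ W[P] (Flum & Grohe 2006). ETH implies it, as one sees by padding a formula to size $2^{\nu/t}$.

Let $\eta=\eta(n)\in(0,1/2]$ be rational and computable in time polynomial in $n$. An algorithm *attains* $\theta(n)$ if, for all large $n$, it returns a scheme of confidence at least $\theta(n)$ whenever $\theta^*\ge1-\eta$.

**Proposition 3.** *The following hold for problems with three outcomes and $n$ equally likely secrets.*

*(a) For all rational $\gamma,\varepsilon>0$ with $\gamma+\varepsilon<1$, it is NP-hard to distinguish $\theta^*\ge1-n^{-\gamma}$ from $\theta^*<n^{\gamma+\varepsilon-1}$.*

*(b) Under Hypothesis LN, no polynomial-time algorithm attains $\omega(\log n/(\eta n))$.*

*(c) Let $\ell(n)$ be a nondecreasing integer function, computable in time polynomial in $n$, with $\ell(2n)\le2\ell(n)$ and $\ell(n)/\log n\to\infty$. Under randomized ETH, no algorithm running in time $2^{o(\ell(n))}$ times a polynomial in the input length attains $\ell(n)/(\eta n)$.*

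Taking $\gamma$ near zero in (a) shows that $\theta^*$ is NP-hard to approximate within $n^{1-\varepsilon}$, for every $\varepsilon>0$. Taking $\gamma$ near one shows the same for $1-\theta^*$.

In the reduction, each secret vetoes some partial assignments of a circuit. Any one assignment is vetoed by few secrets, but a modest number of secrets together leave only a small search tree. We express the search of that tree by a monotone circuit, and then apply Proposition 2.

### From Circuits to Mechanisms

**Lemma 3.** *Given a monotone circuit $\Phi$ with inputs indexed by $S$, one can construct in polynomial time a configuration with the following property. A nonempty set $W$ is feasible if and only if $\Phi$ accepts the input that is $0$ on $W$ and $1$ elsewhere.*

**Proof:** Let $\Phi$ have fan-in two and $m$ nodes, counting inputs and constants. Give each node $g$ a variable $y_g$. Every secret owns the following inequalities:

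- $y_g>0$ for each node $g$;
- $y_g<y_a+y_b$ for each gate $g=a\vee b$;
- $y_g<2y_a$ and $y_g<2y_b$ for each gate $g=a\wedge b$;
- $2^my_g<y_{\rm out}$ for each constant-zero node $g$.

Secret $s$ also owns $2^my_s<y_{\rm out}$, where $y_s$ belongs to its input node.

If $\Phi$ accepts, assign $1$ to true nodes and $2^{-m-1}$ to false nodes. This satisfies all the inequalities owned by $W$. Conversely, in any solution, induction shows that a false node of depth $h$ has $y_g<2^{h-m}y_{\rm out}$. The output therefore cannot be false. Apply Proposition 2. □

A *filter* $\Gamma$ assigns a subset of $S$ to each nonempty binary string of length at most $\nu$. It is given by Boolean circuits that decide whether $s\in\Gamma(v)$, one for each secret and each length. A string is *alive* for $W$ if $\Gamma(v)\cap W=\emptyset$ for all its nonempty prefixes $v$, including the string itself.

**Definition 2.** *For $0<\eta<1$ and $k>0$, we call $\Gamma$ an $(\eta,k,J)$-filter if:*

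- *(F1) for every $w\in\{0,1\}^\nu$, the union of $\Gamma(v)$ over the nonempty prefixes of $w$ has at most $\eta n$ members;*
- *(F2) every $W$ with $|W|\ge k$ leaves at most $J$ nonempty strings alive.*

**Lemma 4.** *Given a circuit $\varphi$ with $\nu$ inputs and an $(\eta,k,J)$-filter, one can construct a three-outcome problem with equally likely secrets such that $\theta^*\ge1-\eta$ if $\varphi$ is satisfiable, and $\theta^*<k/n$ otherwise. The time is polynomial in $n$, $J$ and the sizes of the given circuits.*

**Proof:** We build a monotone circuit $\Phi$ whose input $f_s$ means that $s\notin W$.

A *register* of length $i$ has a flag wire, and wires $(j,0),(j,1)$ for each $j\le i$. It *covers* a string $v$ if the flag and all wires $(j,v_j)$ are on. It *holds* $v$ if exactly these wires are on, and it is *empty* if no wire is on.

By De Morgan's laws, every circuit $\psi$ has a monotone version $\psi^+$, of linear size, that outputs $\psi(v)$ on a register holding $v$. If $\psi(v)=1$, then $\psi^+$ also outputs $1$ on every register covering $v$. Write $\psi_s$ for the test $s\notin\Gamma(v)$ at the relevant length, and put $\operatorname{val}(v)=\sum_jv_j2^{j-1}$.

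For each of the first $\nu J^2$ primes $\pi$, build registers $R_{i,a}$ for $0\le i\le\nu$ and $a\in\mathbb Z_\pi$. Register $R_{0,0}$ holds the empty string, and the other registers of length zero are empty. For each $i\ge1$, residue $a$ and bit $\sigma$, do the following.

1. Append the constant $\sigma$ to $R_{i-1,a}$, obtaining a register $R'$ with the same flag.
2. Compute the bit $\operatorname{flag}(R')\wedge\bigwedge_s\big(f_s\vee\psi_s^+(R')\big)$, and AND it with every wire of $R'$.
3. OR the result, wire by wire, into $R_{i,\,a+\sigma2^{i-1}}$.

The prime $\pi$ accepts if some $R_{\nu,a}$ has its flag on and satisfies $\varphi^+$. The circuit $\Phi$ accepts if every prime does.

Suppose that $\varphi(w)=1$. Let $W$ be the complement of the union in (F1), so that $|W|\ge(1-\eta)n$. By induction, each prefix $v$ of $w$ is covered by $R_{|v|,\operatorname{val}(v)\bmod\pi}$, for every $\pi$. Hence $\Phi$ accepts.

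Suppose instead that $|W|\ge k$ and $\Phi$ accepts. There are at most $J^2/2$ pairs of distinct alive strings of equal length. The difference of the values in each pair has fewer than $\nu$ prime divisors. So some prime $\pi$ on our list divides none of these differences.

For this prime, we claim that every $R_{i,a}$ is empty or holds an alive string with value congruent to $a$. By induction, each nonempty contribution in step 3 holds such a string. Two contributions to the same register must hold the same string, by the choice of $\pi$. This proves the claim. Since $\pi$ accepts, $\varphi$ has a satisfying assignment.

Lemma 3 now gives the required problem. □

### Constructing Filters

We use two published extractor constructions with error $1/2$. Each gives a polynomial-time map

$$\mathrm{Ext}:\{0,1\}^\nu\times[D]\to\{0,1\}^{m},\qquad m\ge\kappa/2,$$

such that, for every set $Y$ of at least $2^\kappa$ strings, the image of $Y\times[D]$ covers at least half of the range. Truncating the output preserves this property.

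- **(E1)** For all integers $1\le\kappa\le\nu$, with $\nu\ge2$, one may take $D\le\nu^C$ for an absolute constant $C$ (Guruswami, Umans, & Vadhan 2009, Theorem 1.5).
- **(E2)** For each fixed $0<\delta<1$ and $\kappa=\delta\nu$, one may take $D=O(\nu)$ (Zuckerman 2007, Theorem 1.2). The constant and the running time depend on $\delta$.

**Lemma 5.** *Let $n=2^b$.*

*(i) Given such a map with $\kappa=4b\le\nu$, and $r=\lfloor\nu/b\rfloor$, one can construct an $(\eta,\ 8rD/\eta,\ (r+1)n^5)$-filter. The time is polynomial in $n$, $\nu$, $D$ and the evaluation time of the map.*

*(ii) In randomized time polynomial in $n$ and $\nu$, one can construct a filter that is an $(\eta,\ 6\nu/\eta,\ n)$-filter with probability at least $1-2^{-n}$.*

**Proof:** (i) Let $\rho=\lfloor\eta n/(rD)\rfloor$. If $\rho=0$, then $8rD/\eta>n$ and the empty filter works. Otherwise $\rho\ge\eta n/(2rD)$.

Identify $S$ with the field $\mathbb F$ of order $n$, and fix $I\subseteq\mathbb F$ of size $\rho$. For $(\lambda,\mu)\in\mathbb F^2$, put $Z(\lambda,\mu)=\{\lambda i+\mu:i\in I\}$. For a uniform pair $(\lambda,\mu)$, the points $\lambda i+\mu$ are uniform and pairwise independent. If $|W|\ge8rD/\eta$, Chebyshev's inequality gives

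$$\Pr[Z(\lambda,\mu)\cap W=\emptyset]\le\frac{n}{\rho|W|}\le\frac14 .$$

Truncate Ext to $2b$ bits, and view its output as an element of $\mathbb F^2$. If $|v|$ is not a multiple of $b$, let $\Gamma(v)=\emptyset$. Otherwise pad $v$ with zeros to a string $\bar v$ of length $\nu$, and let

$$\Gamma(v)=\bigcup_{j\in[D]}Z(\mathrm{Ext}(\bar v,j)).$$

Condition (F1) holds because $rD\rho\le\eta n$.

At each of the $r$ tested lengths, fewer than $n^4$ strings are alive. Otherwise their images under Ext would cover half of $\mathbb F^2$, although they all lie among the pairs for which $Z$ misses $W$. Every alive string extends the empty string, or an alive string of a tested length, by fewer than $b$ bits. This gives (F2).

(ii) Let $\rho=\lfloor\eta n/\nu\rfloor$. As before, we may assume that $\rho\ge1$, and hence that $\rho\ge\eta n/(2\nu)$. Choose independently $\rho$ hash functions $h_i$ from strings to $S$, each $n$-wise independent. Random polynomials of degree below $n$ over $\mathbb F_{2^{\nu+b+1}}$, truncated to $b$ bits, will do. Let $\Gamma(v)=\{h_1(v),\dots,h_\rho(v)\}$. Condition (F1) always holds.

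Fix $W$ with $|W|\ge6\nu/\eta$. Each $\Gamma(v)$ misses $W$ with probability at most $e^{-3}<1/16$, and these events are $n$-wise independent. If more than $n$ nonempty strings are alive, then some subtree of the binary tree, consisting of the root and $n$ further nodes, is entirely alive. There are at most $4^n$ such subtrees. A union bound over them and over $W$ bounds the failure probability by $2^n4^n16^{-n}=2^{-n}$. □

**Proof:** [of Proposition 3] In each part we apply Lemma 4 to a circuit $\varphi$ with $\nu$ inputs. We may assume that $\nu$ is large.

(a) Let $n=2^b$ be least with $n^\varepsilon\ge8\nu^{C+1}$, and put $\eta=n^{-\gamma}$. Then $n$ is polynomial in $\nu$, and $4b\le\nu$. The integer $\rho$ of Lemma 5 is computable because $\gamma$ is rational. Lemma 5(i) with (E1) gives a polynomial-time reduction in which

$$k/n=8rD\,n^{\gamma-1}\le n^{\gamma+\varepsilon-1}.$$

(b) Suppose that such an algorithm exists. Fix $t\ge5$, and let $\varphi$ have size $m$ and at most $t\log m$ inputs. Put $b=\lceil\log m\rceil$ and $n=2^b$, and add unused inputs so that $\nu=tb$. Use (E2) with $\delta=4/t$. Then $r=t$ and $D\le C_tb$ for a constant $C_t$, so

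$$k/n\le 8tC_t\,\frac{\log n}{\eta n}.$$

For large $m$, the algorithm's guarantee exceeds this bound. Thus $\varphi$ is satisfiable exactly when the algorithm, run within its time bound, returns a scheme of confidence at least $k/n$. Confidence can be evaluated in polynomial time.

The extractor takes time polynomial in $b$, which is $O(n)$ for fixed $t$. Also $J=(t+1)n^5$. The whole procedure therefore takes time $O(m^c)$ with $c$ independent of $t$, contradicting Hypothesis LN.

(c) Let $\varphi$ be a 3-CNF formula, and let $n=2^b$ be least with $\ell(n)\ge6\nu$. Then $\ell(n)<12\nu$ and $\log n=o(\nu)$. Lemma 5(ii) gives $k/n\le\ell(n)/(\eta n)$. The assumed algorithm would decide satisfiability, as in (b), with bounded error in time $2^{o(\nu)}$. □

Lemma 3 also bears on exact algorithms. Apply it to the monotone CNF of a Hitting Set instance on $n$ elements, so that the optimal feasible sets are the complements of the minimum hitting sets. Under the Strong ETH, Hitting Set cannot be solved in time $2^{(1-\varepsilon)n}$ times a polynomial, for any $\varepsilon>0$ (Cygan et al. 2016). Under that hypothesis, the $2^n$ enumeration algorithm of (Zohar & Rosenschein 2006) has the optimal base even with three outcomes.

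## Finding Partial Revelation Mechanisms

The lower bounds are matched by enumerating blocks of secrets. The following algorithm allows any number of outcomes and any prior. It takes an integer parameter $\ell\ge1$.

**Algorithm 1 [Blocks of Secrets]:**

1. Let $S'=\{s:p_s\ge1/(4n)\}$, and choose a prime $\pi$ with $n<\pi\le2n$.
2. List the partition of $S$ into singletons. For all $1\le B\le2n$, $1\le\lambda<\pi$ and $0\le\mu<\pi$, also list the partition of $S'$ into $B$ blocks according to $((\lambda s+\mu)\bmod\pi)\bmod B$.
3. For each listed partition:
   (a) Divide its blocks into as few groups of at most $\ell$ blocks as possible.
   (b) Test every union of blocks within each group for feasibility.
4. Return a scheme for the most probable feasible union.

**Proposition 4.** *Let $\eta^*=1-\theta^*$. Algorithm 1 runs in time $2^\ell$ times a polynomial, and returns a scheme of confidence at least*

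$$\theta^*\cdot\min\Big\{\frac14,\ \frac{\ell}{64\,\eta^*n}\Big\},$$

*where the second term is omitted if $\eta^*=0$.*

**Proof:** The running time is immediate. Let $W^*$ be an optimal set. All its subsets are feasible.

If $\eta^*\ge1/4$, use the partition into singletons. Some group contains a part of $W^*$ of probability at least

$$\theta^*/\lceil n/\ell\rceil\ \ge\ \theta^*\min\{1,\ \ell/(8\eta^*n)\}.$$

If $\eta^*<1/4$, then $W^*\cap S'$ has probability at least $1/2$, and $|S'\setminus W^*|\le4\eta^*n$. Take $B=\max\{1,\lceil8\eta^*n\rceil\}$. For random $\lambda,\mu$, two distinct secrets share a block with probability at most $1/B$ (Carter & Wegman 1979). Each member of $W^*\cap S'$ therefore lies in a block contained in $W^*$ with probability at least $1/2$.

For some listed partition, the blocks contained in $W^*$ thus have total probability at least $1/4$. There are $\lceil B/\ell\rceil\le\max\{1,16\eta^*n/\ell\}$ groups, and the best of them gives the bound. □

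If $\theta^*\ge1-\eta\ge1/2$, running the algorithm with parameter $128\ell$ gives confidence at least $\min\{1/8,\ \ell/(\eta n)\}$. This matches Proposition 3(c). Taking $\ell=\lceil c\log n\rceil$ matches Proposition 3(b), and gives an $O(n/\log n)$-approximation without any promise. The assumption needed to rule out a better ratio can be identified exactly.

**Proposition 5.** *Maximum confidence with three outcomes has a polynomial-time $o(n/\log n)$-approximation if and only if Hypothesis LN is false.*

**Proof:** Such an approximation contradicts LN by Proposition 3(b), with $\eta=1/2$.

Conversely, suppose that LN is false. Let $N\ge n$ be the input length, fix $t$, and put $\ell=\lceil t\log n\rceil$. Consider whether a given group contains a feasible union of at least a given probability. This is a satisfiability question for a circuit with at most $\ell$ inputs. Its size is a fixed polynomial in $N$, and we may pad it to be at least $n^2$, so that it has at most $t$ times the logarithm of its size as inputs.

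Binary search and self-reduction therefore implement Algorithm 1 in time $O(N^{c'})$, where the exponent $c'$ does not depend on $t$. To obtain a single algorithm, run the first $N$ programs of a fixed enumeration for $N^{c'+1}$ steps each, and return the best scheme that any of them produces. For every $t$ and all large enough $n$, its ratio is at most $64n/(t\log n)$. □

## Related Work

**Elicitation and Power Diagrams.** The model, the original hardness theorem and the edge gadget in Proposition 1 are due to (Zohar & Rosenschein 2006). Truthful answers to multiple-choice questions correspond to power diagrams (Lambert & Shoham 2009). (Borgwardt & Frongillo 2019) recognize such diagrams by linear programming. Proposition 2 goes in the opposite direction, encoding arbitrary strict homogeneous linear systems by separation problems in the plane.

Treating changes of slope as variables is the classical Maxwell–Cremona viewpoint. Our cyclic gadget is a form of the obstruction in (Edelsbrunner 1990), and cutting a configuration in stages is related to the subdivisions of (Jaume & Rote 2013). Universality theorems for other restricted linear programs appear in (De Loera & Onn 2006) and (Průša & Werner 2015).

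**Monotone Circuits.** We use these only as an intermediate step. (Eickmeyer, Grohe, & Grüber 2008) transfer their hardness to the deletion of linear inequalities, in the spirit of Lemma 3. The conjunction over hash functions in Lemma 4, one of which is injective, follows (Marx 2013). That reduction was recently sharpened by (Guruswami et al. 2026). Creating approximation gaps with dispersers is an established method; see (Umans 1999) and (Zuckerman 2007).

**Approximation by Partitioning.** Searching exhaustively within small groups is the method of (Halldórsson 2000) for hereditary problems. (Berman & Karpinski 2002) use the related idea of isolating error-free subsets when few constraints are violated. Algorithm 1 combines these ideas.

## Conclusion and Future Research

The complexity of reusable mechanism design changes sharply between two and three outcomes. With two, all conflicts are between pairs of secrets, and the failure probability can be approximated within a factor of two. With three, every instance of the general problem can be reproduced exactly. Under the stated hypotheses, enumerating blocks of secrets is then optimal up to constant factors, even when a nearly perfect scheme is known to exist.

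Our construction uses exponentially small incentive margins, and we do not know how much of it survives when payments are bounded and margins must be inverse polynomial. We also have not determined the corresponding tradeoff for two answers and many outcomes, or for single-use mechanisms.
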